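\documentclass[12pt]{article}
\usepackage{times, amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\textbf{An urn argument for unbiased estimation in the group testing problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract:} Whether a prevalence can be estimated without bias from pooled tests depends on the stopping rule. Haber, Malinovsky, and Albert showed that it cannot when the number of tests is bounded or when sampling ends at a fixed number of positive pools, and that it can when sampling ends at a fixed number of negative pools. Their proof rests on DeGroot's Taylor series criterion. In this paper, we prove the full result without that criterion, without the binomial series, and without taking a derivative. One inequality between likelihoods gives all of the impossibility statements. For existence, a P\'olya urn turns the pooled data into independent variables distributed as individual test results, and the estimator is the conditional mean of any one of them. The same arguments give a variance bound and identify all plans having a bounded unbiased estimator.

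\medskip
\noindent\textbf{Keywords:} Binomial sampling plans; group testing; P\'olya urn; unbiased estimation.

\medskip
\noindent\textbf{Subject Classifications:} 62F10; 62L12; 60C05.
}

\section{Introduction}
\label{s:intro}
Pooling of specimens, proposed by \citet{dorfman1943} for screening, is also a standard way to estimate the prevalence $p$ of a trait \citep{gibbs1960, thompson1962}. A pool of $k$ individuals is negative with probability $(1-p)^k$, so estimating $p$ means estimating the $k$th root of a Bernoulli parameter. This root makes the maximum likelihood estimator biased. Corrections were given by \citet{burrows1987} for a fixed number of pools, and by \citet{pritchard2011} and \citet{hepworth2013} for sampling which ends at a fixed number of positive pools.

\citet{haber2018} proved that no correction can remove the bias under either design, and exhibited an unbiased estimator for sampling which ends at the $c$th negative pool. They treat finite plans by noting that every expectation is then a polynomial. For the two inverse plans they use Theorem 4.1 of \citet{degroot1959}, which describes the estimable functions through their Taylor expansions and gives the estimator through derivatives of all orders. \citet{haber2020} extend this criterion to several traits and write out the differentiation.

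Two other lines of work are close to ours. The first is the simulation of a coin whose success probability is a fractional power of that of a given coin \citep{banerjee1979, mendo2019}. In particular, when $c=1$, following one color in the urn below until it is first drawn amounts to Mendo's Algorithm 1 for the exponent $1/k$. The second is the classical correspondence between P\'olya urn counts and independent negative binomial variables \citep[see, for example,][]{fernique2018, townes2020}. The factorization we use is a case of this correspondence and is not new. Our point is that it can be checked by cancellation alone, with no knowledge of negative binomial laws of fractional order, and that it then produces the group testing estimator.

In this paper, we use this observation and one likelihood inequality to give a short, self-contained proof of the result of \citet{haber2018}. Pooling creates a $k$th power because individuals are independent, and the urn extracts the root for the same reason.

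\section{Binomial sampling plans}
\label{s:bsp}
Fix an integer $k \geq 2$. Let $0<p<1$ and $q = 1-p$, so that pools are independently positive with probability $\theta = 1-q^k$. As in \citet{girshick1946}, we record the tests as a lattice path from the origin, with $x$ counting positive pools and $y$ counting negative pools. A plan $S$ stops when the path first meets a boundary set $B_S$. We assume that this happens with probability one for each $p$, and we discard boundary points which cannot be reached. The probability of stopping at $\gamma = (x,y) \in B_S$ is
\begin{equation}
\label{eqn:lik}
P_q(\gamma) = K(\gamma)\,(1-q^k)^x (q^k)^y,
\end{equation}
where $K(\gamma)$ is the number of paths which stop at $\gamma$. The plan is finite if $x+y$ is bounded on $B_S$.

An estimator is a real function $T$ on $B_S$, not necessarily bounded. It is unbiased if $\E_q|T|<\infty$ and $\E_q T = p$ for all $0<p<1$.

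\section{Models}
\label{s:models}
We keep the labels of \citet{haber2018}. Below, $n$ and $c$ are positive integers, and empty products equal one.

\subsection{Model (a) - a fixed number of pools}
Sampling stops when $x+y=n$. This plan is finite.

\subsection{Model (b) - a fixed number of positive pools}
Sampling stops when $x=c$. This plan is not finite, but $x$ is still bounded on $B_S$.

\subsection{Model (c) - a fixed number of negative pools}
Sampling stops when $y=c$. The number $Z$ of positive pools then satisfies
\begin{equation}
\label{eqn:nb}
P_q(Z=z) = \frac{c(c+1)\cdots(c+z-1)}{z!}\, q^{kc}\,\theta^z, \quad z = 0,1,2,\ldots.
\end{equation}

\section{Unbiased estimation for the group testing problem}
\label{s:main}
The result to be proved is the following. Part (i) is stated somewhat more generally than in the original, which allows the cases treated separately there to be handled together.

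\begin{theorem}[Haber, Malinovsky, and Albert]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $x$ is bounded on $B_S$, then $p$ has no unbiased estimator under $S$. This applies to model (a), to every finite plan, and to model (b).
\item[(ii)] Under model (c), $p$ has exactly one unbiased estimator, namely
\[
\hat{p}(z) = 1 - \prod_{j=0}^{z-1}\left(1 - \frac{1}{k(c+j)}\right), \quad z = 0,1,2,\ldots.
\]
\end{enumerate}
\end{theorem}

The reason for (i) is that, when $q$ is small, such a plan sees a negative pool with probability only $O(q^k)$. The mean of an estimator therefore stays within $O(q^k)$ of a constant, and $p=1-q$ does not. The proof is in Appendix \ref{app:i}.

For finite plans, \citet{haber2018} state that neither $(1-\theta)^{1/k}$ nor $\theta^{1/k}$ can be estimated unbiasedly. The first function is $1-p$, and the second reduces to the first on exchanging the axes, so both statements follow from (i).

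\section{Estimation under model (c)}
\label{s:c}
\subsection{Construction of the unbiased estimator}
\label{ss:urn}
Place $kc$ balls of different colors in an urn, one for each individual in the negative pools. For each of the $Z$ positive pools, draw a ball uniformly at random and return it together with $k$ new balls of its color. Let $Z_i$ be the number of times color $i$ is drawn.

After $j$ draws the urn holds $k(c+j)$ balls, and a color which has not been drawn still has only one ball. Hence
\begin{equation}
\label{eqn:cond}
P(Z_i > 0 \mid Z = z) = 1 - \prod_{j=0}^{z-1}\left(1 - \frac{1}{k(c+j)}\right) = \hat{p}(z).
\end{equation}
The next lemma, proved in Appendix \ref{app:urn}, says that unconditionally the colors behave as $kc$ individuals tested one at a time.

\begin{lemma}
\label{lm:urn}
The counts $Z_1,\ldots,Z_{kc}$ are independent, and $P_q(Z_i>0)=p$.
\end{lemma}

Taking expectations in (\ref{eqn:cond}) now gives $\E_q\,\hat{p}(Z) = p$. Uniqueness is the usual completeness argument. If $T$ is also unbiased then, by (\ref{eqn:nb}), the power series $\sum_z \{T(z)-\hat{p}(z)\}\binom{c+z-1}{z}\theta^z$ vanishes on $(0,1)$, so its coefficients are zero. This proves Theorem \ref{thm:main}(ii).

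\subsection{Two consequences}
The following results are not needed for the theorem, but come directly from its proof. Details are in Appendix \ref{app:cor}. The first says that $\hat{p}$ is at least as precise as the sample proportion from $kc$ individual tests.

\begin{corollary}
\label{cor:var}
Under model (c), $\mathrm{Var}_q\,\hat{p}(Z) \leq pq/(kc)$ for all $0<p<1$.
\end{corollary}

\citet{haber2018} ask for a description of all plans which allow unbiased estimation. The second corollary gives one when the estimator is required to be bounded, as it is if it takes values in $[0,1]$.

\begin{corollary}
\label{cor:char}
A plan has a bounded unbiased estimator of $p$ if and only if it never stops before the first negative pool. The estimator can then be chosen with values in $[0,1]$.
\end{corollary}

\section{Discussion}
\label{s:dis}
The earlier proof of Theorem \ref{thm:main} uses both directions of DeGroot's criterion, the Taylor expansion of $(1-\theta)^{1/k-c}$ on the whole unit interval, the computation of its coefficients, the failure of such an expansion for $\theta^{1/k}$, and a separate lemma for finite plans. Here these are replaced by the inequality (\ref{eqn:ratio}) and the cancellation (\ref{eqn:factor}). Only the one-line argument for uniqueness is unchanged.

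The earlier existence proof can be shortened by quoting Newton's series
\[
\sum_{z=0}^\infty \binom{c-1/k+z-1}{z}\theta^z = (1-\theta)^{1/k-c}
\]
in place of DeGroot's criterion. Multiplied by $q^{kc}$, however, this is term by term the assertion $\E_q\{1-\hat{p}(Z)\} = q$, so the work is then done in the proof of the series. The urn establishes the assertion by counting. It also gives each factor of $\hat{p}$ a meaning, as the chance of missing one marked ball.

A different short argument for model (b) appears in \citet[Section 8.5 of the arXiv version]{haber2020}. It relies on the claim that a plan with an unbiased estimator must have a boundary point on the $y$ axis. On the parameter space $0<p<1$ this claim does not hold in general. The plan which stops once both outcomes have been seen has no boundary point on either axis, yet it has an unbiased estimator by Corollary \ref{cor:char}. Our proof uses instead the boundary point on the $x$ axis.

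We have not determined which plans have an unbiased estimator when unbounded estimators are allowed. The plans left undecided are those which can stop before the first negative pool but have $x$ unbounded on $B_S$.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}(i)}
\label{app:i}
Let $x \leq m$ on $B_S$. A run of $m+1$ positive pools at the start has positive probability, so the plan must stop along it, say at $\gamma_0$. Every other boundary point $\gamma=(x,y)$ has $y \geq 1$. Write $P_*$ and $\E_*$ for probability and expectation when $q^k = 1/2$. By (\ref{eqn:lik}), for $\gamma \neq \gamma_0$ and $q^k \leq 1/2$,
\begin{equation}
\label{eqn:ratio}
P_q(\gamma) = \{2(1-q^k)\}^x\,(2q^k)^y\, P_*(\gamma) \leq 2^{m+1} q^k\, P_*(\gamma).
\end{equation}
Suppose $T$ is unbiased, and put $t = T(\gamma_0)$ and $C = 2^{m+1}\E_*|T-t| < \infty$. Multiplying (\ref{eqn:ratio}) by $|T(\gamma)-t|$ and summing gives
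\begin{equation}
\label{eqn:contra}
|1-q-t| \leq \E_q|T-t| \leq Cq^k.
\end{equation}
Letting $q \to 0$ shows that $t=1$. Then $q \leq Cq^k$ for all small $q$, which is false since $k \geq 2$. \qed

\subsection{Proof of Lemma \ref{lm:urn}}
\label{app:urn}
Fix non-negative integers $z_1,\ldots,z_{kc}$ with sum $z$, and let $a(s) = \prod_{j=0}^{s-1}(1+jk)$. There are $z!/\prod_i z_i!$ sequences of colors in which each color $i$ occurs $z_i$ times. Along any of them, color $i$ has $1, 1+k, 1+2k, \ldots$ balls on the successive occasions it is drawn, while the urn has $kc, k(c+1), \ldots$ balls at the successive draws. Therefore
\[
P(Z_1=z_1,\ldots,Z_{kc}=z_{kc} \mid Z=z) = \frac{z!}{k^z\, c(c+1)\cdots(c+z-1)} \prod_{i=1}^{kc} \frac{a(z_i)}{z_i!}.
\]
On multiplying by (\ref{eqn:nb}), both $z!$ and $c(c+1)\cdots(c+z-1)$ cancel, leaving
\begin{equation}
\label{eqn:factor}
P_q(Z_1=z_1,\ldots,Z_{kc}=z_{kc}) = \prod_{i=1}^{kc} f(z_i), \qquad f(s) = q\,\frac{a(s)}{s!}\left(\frac{\theta}{k}\right)^{s}.
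\end{equation}
These probabilities add to one and $f \geq 0$, so $\{\sum_s f(s)\}^{kc} = 1$ and hence $\sum_s f(s) = 1$. Thus the $Z_i$ are independent with mass function $f$, and $P_q(Z_i=0) = f(0) = q$. \qed

\subsection{Proofs of Corollaries \ref{cor:var} and \ref{cor:char}}
\label{app:cor}
Both proofs use the conditioning argument of \citet{blackwell1947}.

For Corollary \ref{cor:var}, let $V$ be the number of colors drawn at least once. Lemma \ref{lm:urn} gives $V \sim Bin(kc,p)$, and (\ref{eqn:cond}) gives $\hat{p}(Z) = \E\{V/(kc) \mid Z\}$. Taking a conditional expectation cannot increase the variance, and $V/(kc)$ has variance $pq/(kc)$. \qed

For Corollary \ref{cor:char}, suppose first that the plan can stop at $\gamma_0 = (m,0)$. It stops elsewhere only if one of the first $m$ pools is negative, which has probability at most $mq^k$. A bounded unbiased $T$ would then satisfy (\ref{eqn:contra}) with $t=T(\gamma_0)$ and $C = m\sup|T-t|$, giving the same contradiction.

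Conversely, suppose the plan never stops before the first negative pool. The observed path then determines the number $W$ of positive pools before the first negative one, and $W$ follows model (c) with $c=1$. For this value of $c$, $\hat{p}(W)$ lies in $[0,1]$ and has mean $p$. Let $T(\gamma)$ be the average of $\hat{p}(W)$ over the $K(\gamma)$ paths which stop at $\gamma$. These paths are equally likely, so $T$ is unbiased, and it takes values in $[0,1]$. \qed

\end{document}
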